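\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\title{Two Presence Bits per Image Attain the Full-Mask\\ Minimax Dice Rate for Segmentation Update Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A label-free rule that loses at most $\tau$ in Dice against a baseline, whatever the reference, can gain at most $4\tau$. We determine how much foreground-presence supervision removes this conflict. A presence bit reports, without error, whether a chosen set of pixels contains any foreground. For an arbitrary stream of $n$ images and $K$ update rules, $2\leq K\leq e^n$, two bits per image give expected Dice regret $O(\sqrt{L\log K}+\log K)$, where $L\leq n$ is a known bound on the best rule's total Dice loss. This is also the minimax rate when every reference mask is revealed in full, and it is independent of resolution and object size. With a different tuning, the policy keeps the expected loss against the baseline, summed over the whole stream, within any budget $\tau\in(0,1]$, while trailing the best rule by $O(\sqrt{n\log(2Kn/\tau)})$. The second bit is necessary. With one bit, images of at most $N$ pixels and $K\geq\max\{n,3\}$, the minimax regret has order $\min\{\sqrt{n\log K\log(2N)},\,n^{2/3}(\log K)^{1/3}\}$. Any fixed number of pixel labels per image leaves linear regret on sufficiently large images. The construction rests on an exact representation of Dice by presence questions about randomly scattered dots. The stream guarantees hold in expectation, with large absolute constants.
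\end{abstract}

\section{Introduction}
A deployed segmenter usually has several ways to revise its output on a shifted input, such as refreshing normalization statistics or taking an entropy step \cite{tent}. Some revisions help considerably and others do harm. The operator wants the gain of the best one, together with an assurance that the system will not fall behind its frozen baseline.

Verma \cite{verma} found the exact assurance available without labels: the envelope $C(A,B)$, which is the largest Dice loss that replacing mask $A$ by mask $B$ can cause. Gating on it is costly. On each of that paper's three cohorts, exact rollback at a one-point budget kept less than one percent of the available positive gain. The paper also explored a minimal form of supervision, a bit saying whether the image contains foreground, and showed that a positive answer changes the envelope only for an empty baseline. This leaves a basic question: \emph{how much must be revealed about each reference to obtain both the protection of the baseline and the benefit of the best update?}

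Labeling every pixel of both masks is not enough. Ignoring smoothing, let $A\subset B$ have $100$ and $300$ pixels, and let the reference contain $A$ and $30$ of the added pixels. If it contains nothing else, $A$ scores $0.870$ and $B$ scores $0.605$. If it has $1000$ more pixels elsewhere, the scores become $0.163$ and $0.182$, and the order reverses. The comparison depends on foreground that neither mask has found.

We keep the presence bit but ask it about a random region. Scatter dots over the image and ask whether any dot lies on the object. At a suitably randomized dot density, this single answer gives an unbiased estimate of a Dice difference, with magnitude at most eight times the envelope. The difficulty lies in serving many candidates at once. Each mask size needs its own density, there are about $\log N$ size scales, and the scale of the reference is unknown. We show that a second question removes the entire cost of these scales, and that no strategy with one question can.

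The contributions are (i) a two-bit policy whose regret against each update depends on that update's envelope only through a small multiplicative factor, so that one fixed loss budget covers a whole stream; (ii) a proof that two bits attain the full-mask minimax rate at every resolution and every level of attainable accuracy; and (iii) the order of the one-bit minimax regret for sufficiently many candidates, with limits for label-free and pixel-label policies. Table~\ref{tab:rates} summarizes the rates. All results assume correct answers and allow questions about arbitrary pixel sets.

\begin{table}[h]
\centering\small
\caption{Order of the minimax expected Dice regret for $n$ images of at most $N$ pixels and $2\leq K\leq e^n$ candidates. Feedback arrives after each mask is returned.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule Feedback per image & Regret & Further condition\\\midrule
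$q$ pixel labels and a whole-image bit & $n$ & $N\geq10^5nq+2$\\
One presence bit & $\min\{\sqrt{n\log K\log(2N)},\ n^{2/3}(\log K)^{1/3}\}$ & $K\geq\max\{n,3\}$\\
Two presence bits & $\sqrt{n\log K}$ & none\\
Full reference mask & $\sqrt{n\log K}$ & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\paragraph{Certified updates.} The closest precedent is Verma \cite{verma}, from which we take the envelope, the presence bit and the treatment of smoothing as an extra atom. Yin \cite{yin} controls the expected increase in pixel errors caused by an update, using fully labeled and unlabeled calibration frames under exchangeability. Our guarantees concern Dice, need no distributional assumption, and bound the benefit forgone as well as the harm.

\paragraph{Sparse supervision.} Point labels are an established substitute for masks \cite{bearman}, and the F-measure of a pool can be estimated from actively sampled labels \cite{sawade}. Cohen et al.\ \cite{cohen} learn one fixed set from sampled items, scored by the average of precision and recall. Their agnostic regret is $\widetilde O(d^{1/4}n^{3/4})$ for VC dimension $d$; the score and feedback differ from ours. A presence question is a group test, and estimating the size of a hidden set by such tests is well studied \cite{ron}. A constant-factor size estimate needs $\Omega(\log N)$ nonadaptive tests \cite{bshouty}. Our policy therefore has to account for the Dice denominator without estimating it.

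\paragraph{Online learning.} We use exponential weights \cite{cbl}, with importance weighting and optimistic estimates as in adversarial bandits \cite{auer}. Constant regret to a baseline together with near-optimal regret to other experts is known under full information \cite{evendar,sani}. Separating the query from the prediction appears in \cite{avner}, and two function values are known to come close to full information in convex optimization \cite{agarwal}. For stochastic contextual bandits with sparse rewards, Erez et al.\ \cite{erez} confine the number of actions to a lower-order term. Dice is sparse across size scales in a similar sense. Here the stream is adversarial, and a test on intervals of scales removes their number from every term. Our one-bit lower bound adapts the device of hiding a good expert in one of several groups \cite{chen,chase}.

\section{Dice from foreground-presence bits}
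Fix $0<\varepsilon\leq1$. For masks on a finite pixel set $\Omega$, define
\begin{equation}
D(P,Y)=\frac{2|P\cap Y|+\varepsilon}{|P|+|Y|+\varepsilon},\qquad
C(A,B)=\max_{Y\subseteq\Omega}[D(A,Y)-D(B,Y)],
\end{equation}
and put $\delta(A,B)=1-D(A,B)$. Then
\begin{equation}
\delta(A,B)\leq C(A,B)\leq4\delta(A,B).
\label{eq:sandwich}
\end{equation}
The first inequality takes $Y=A$. The second follows from the bound $C\leq4\delta/(1+3\delta)$ of \cite[Section~4]{verma}. Logarithms are natural unless marked, and the constants in $O(\cdot)$ and $\asymp$ are absolute.

Adjoin to $\Omega$ an atom of mass $\varepsilon/2$ that belongs to every mask, and give each pixel mass one. Call this measure $\mu$ and write $\mu(f)=\sum_xf(x)\mu(x)$. Throughout, $a=\mu(A)$, $b=\mu(B)$, $c=\mu(A\cap B)$ and $t=\mu(Y)$. These are positive even for empty masks, and
\[
D(B,Y)=\frac{2\mu(B\cap Y)}{b+t},\qquad \delta(A,B)=\frac{\mu(A\triangle B)}{a+b}.
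\]

\subsection{Random-dot representation}
A \emph{presence question} names a set $S\subseteq\Omega$ and receives the bit $\one[S\cap Y\neq\varnothing]$. A \emph{scatter} of intensity $\lambda>0$ places independent numbers $\Pi(x)\sim\mathrm{Poisson}(\lambda\mu(x))$ of dots on the pixels and the atom. Its bit $Z$ equals one if some dot lies in $Y$. This bit costs one question: ask about the dotted pixels, and set $Z=1$ if the answer is yes or the atom has a dot. We have $\Prob(Z=0)=e^{-\lambda t}$.

For a function $f$, the centered count $\xi(f)=\sum_xf(x)(\Pi(x)-\lambda\mu(x))$ is known without asking anything. It satisfies
\begin{equation}
\E\,\xi(f)=0,\qquad \E\,\xi(f)^2=\lambda\mu(f^2),\qquad \E[\xi(f)Z]=\lambda e^{-\lambda t}\mu(f\one_Y).
\label{eq:mecke}
\end{equation}
The last identity is a case of the Mecke formula \cite{last}. To check it, write $\E[\xi Z]=-\E[\xi(1-Z)]$. The part of $\xi$ outside $Y$ is centered and independent of $Z$, and the part inside equals $-\lambda\mu(f\one_Y)$ when $Z=0$.

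Set $f_{B,\lambda}=e^{-\lambda b}\one_B$. Since $1/(b+t)=\int_0^\infty e^{-\lambda(b+t)}d\lambda$,
\begin{equation}
D(B,Y)=2\int_0^\infty e^{-\lambda t}\mu(f_{B,\lambda}\one_Y)\,d\lambda
=2\int_0^\infty\E[\xi(f_{B,\lambda})Z]\,\frac{d\lambda}{\lambda}.
\label{eq:representation}
\end{equation}
Thus Dice is linear in the answers to presence questions, with coefficients that do not depend on $Y$.

\begin{proposition}[One-bit estimate within the envelope]
For every pair $A,B$, one randomized presence question yields a variable $G$ such that, for every reference $Y$,
\[
\E G=D(B,Y)-D(A,Y),\qquad |G|\leq8\,C(A,B).
\]
\label{prop:pair}
\end{proposition}
\paragraph{Proof.} Take $G=0$ if $A=B$. Otherwise put $f_\lambda=f_{B,\lambda}-f_{A,\lambda}$ and
\[
\rho=\int_0^\infty\mu(|f_\lambda|)\,d\lambda=\frac{a-c}{a}+\frac{b-c}{b}+c\left|\frac1a-\frac1b\right|
=2\left(1-\frac{c}{\max\{a,b\}}\right)\leq4\delta(A,B).
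\]
Draw $(x,\lambda)$ with density $\mu(x)|f_\lambda(x)|/\rho$, a scatter of intensity $\lambda$, and a fair sign $\sigma$. Add a dot at $x$ if $\sigma=1$, and let $Z$ be the resulting bit. The extra dot changes the bit exactly when $x\in Y$ and the scatter misses $Y$. Hence $\E[\sigma(2Z-1)\mid x,\lambda]=\one_Y(x)e^{-\lambda t}$. By Eq.~\eqref{eq:representation}, the variable $G=2\rho\,\mathrm{sgn}(f_\lambda(x))\,\sigma(2Z-1)$ has the required mean, and Eq.~\eqref{eq:sandwich} bounds its magnitude. $\square$

\medskip
This already gives a per-case rule. Average $\lceil128(C(A,B)/\tau)^2\log(1/\alpha)\rceil$ independent copies of $G$, and return $B$ if the average is positive and $A$ otherwise. By Hoeffding's inequality, the result is within $\tau$ of the \emph{better} mask with probability at least $1-\alpha$, at any resolution.

\subsection{Three shared tests}
Proposition~\ref{prop:pair} tailors its question to one pair. For many candidates we need questions that can be shared. For $s>0$, let $g_s(\lambda)=\sqrt{s/(\pi\lambda)}\,e^{-\lambda s}$ be the gamma density of shape $1/2$. Under it,
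\begin{equation}
\E e^{-\lambda t}=\sqrt{\frac{s}{s+t}},\qquad \E[\lambda e^{-\lambda t}]=\frac{\sqrt s}{2(s+t)^{3/2}}.
\label{eq:gamma}
\end{equation}
Draw $\lambda\sim g_s$ and one scatter. For any family $f=(f_\lambda)$, define
\[
H_s(f)=\frac{\xi(f_\lambda)(2Z-1)}{\lambda g_s(\lambda)}.
\]
If $\mu(f_\lambda^2)\leq re^{-2\lambda s}$ for all $\lambda$, then Eq.~\eqref{eq:mecke} gives
\begin{equation}
\E H_s(f)^2=\int_0^\infty\frac{\mu(f_\lambda^2)}{\lambda g_s(\lambda)}\,d\lambda\leq\frac{\pi r}{s},\qquad
\E H_s(f)=2\int_0^\infty e^{-\lambda t}\mu(f_\lambda\one_Y)\,d\lambda.
\label{eq:onebit}
\end{equation}

The \emph{level} of $B$ is the number $s\in\{2^j:j\in\mathbb Z\}$ with $s\leq b<2s$. A \emph{band} is an interval $I=[s_-,s_+]$ whose endpoints are levels. Put
\[
\phi(I)=\frac{t}{s_-+t}\sqrt{\frac{s_+}{s_++t}},\qquad \phi_s=\phi([s,s]).
\]
Then $\phi_s\leq\phi(I)$ for $s\in I$. Moreover, for any family of disjoint bands,
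\begin{equation}
\sum_I\phi(I)\leq7.
\label{eq:summable}
\end{equation}
Indeed, bands above $t$ contribute at most $\sum t/s_-\leq2$, bands below $t$ contribute at most $\sum\sqrt{s_+/t}\leq2+\sqrt2$, and at most one band contains $t$.

Given a mask $A$, called the \emph{anchor}, say that $B$ is \emph{near} if $a/2\leq b\leq2a$ and \emph{far} otherwise. A far mask has $\delta(A,B)\geq|a-b|/(a+b)>1/3$.

\begin{lemma}[Anchor, level and band tests]
The following hold for every reference $Y$.
\begin{enumerate}
\item[(a)] Given $A$, one question yields a variable $H(B)$ for every mask $B$, with $\E H(B)^2\leq38\,\delta(A,B)$. Its mean is $D(B,Y)-D(A,Y)$ if $B$ is near and $-D(A,Y)$ if $B$ is far.
\item[(b)] Given a level $s$, two questions yield a variable $H'(B)$ for every $B$ of that level, with $\E H'(B)=D(B,Y)$, $\E H'(B)^2\leq76\phi_s$ and $\E|H'(B)|\leq76\phi_s$.
\item[(c)] Given a band $I$, two questions yield a Bernoulli variable of mean $\phi(I)$.
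\end{enumerate}
\label{lem:tests}
\end{lemma}
\paragraph{Proof.} (a) Use $H_s(f)$ with $s=a/4$. For far $B$, take $f_\lambda=-f_{A,\lambda}$. Equation~\eqref{eq:onebit} applies with $r=a$ and gives second moment at most $4\pi\leq12\pi\delta(A,B)$.

For near $B$, take $f_\lambda=f_{B,\lambda}-f_{A,\lambda}$. Write $m=\min\{a,b\}\geq a/2$ and $d=\mu(A\triangle B)$. We have $|f_\lambda|\leq e^{-\lambda m}$ on $A\triangle B$ and $|f_\lambda|\leq\lambda|a-b|e^{-\lambda m}$ on $A\cap B$. Since $c\leq m$, $|a-b|\leq\min\{m,d\}$ and $1+x^2\leq e^x$ for $x\geq0$,
\[
\mu(f_\lambda^2)\leq d(1+\lambda^2m^2)e^{-2\lambda m}\leq de^{-\lambda m}\leq de^{-2\lambda s}.
\]
The second moment is at most $4\pi d/a\leq12\pi\delta(A,B)$, because $a+b\leq3a$. In both cases the mean follows from Eqs.~\eqref{eq:representation} and~\eqref{eq:onebit}.

(b) Draw $\lambda\sim g_s$ and two independent scatters of that intensity, with bits $Z,Z'$. Compute $\xi$ from the first and set
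\[
H'(B)=\frac{2\xi(f_{B,\lambda})(Z-Z')}{\lambda g_s(\lambda)}.
\]
Condition on $\lambda$, and put $p=e^{-\lambda t}$ and $u=\mu(B\cap Y)$. Split $\xi(\one_B)=\xi_1+\xi_2$ into its parts inside and outside $Y$. The part $\xi_2$ is centered, has variance $\lambda(b-u)$, and is independent of $(\xi_1,Z,Z')$. The part $\xi_1$ is centered, has variance $\lambda u$, and equals $-\lambda u$ when $Z=0$. Using $1-p\leq\lambda t$,
\[
\E\big[\xi(\one_B)^2\one[Z\neq Z']\big]\leq2p(1-p)\lambda(b-u)+p\lambda u+p(1-p)\lambda^2u^2\leq p(2\lambda^2bt+\lambda u),
\]
where the third term was bounded by $p\lambda^2ut$. Now integrate over $\lambda$, using $s\leq b<2s$ and $u\leq\min\{b,t\}\leq2bt/(b+t)$:
\begin{align*}
\E H'(B)^2&\leq4\sqrt{\frac\pi s}\int_0^\infty e^{-\lambda(b+t)}\big(2bt\lambda^{1/2}+u\lambda^{-1/2}\big)\,d\lambda\\
&=\frac{4\pi}{\sqrt{s(b+t)}}\left(\frac{bt}{b+t}+u\right)\leq\frac{12\pi bt}{\sqrt s\,(b+t)^{3/2}}\leq24\pi\phi_s.
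\end{align*}
Given $\lambda$, the bit $Z'$ is independent of the centered variable $\xi$, so Eq.~\eqref{eq:representation} gives the mean. By Eq.~\eqref{eq:gamma}, $\Prob(Z\neq Z')\leq2\E[\lambda te^{-\lambda t}]=\phi_s$. Cauchy--Schwarz then gives $\E|H'(B)|\leq\sqrt{24\pi}\,\phi_s$.

(c) Draw $\lambda$ from the exponential law of rate $s_-$ and, independently, $\lambda'\sim g_{s_+}$. Let $Z,Z'$ be the bits of independent scatters with these intensities. Then $\E Z=t/(s_-+t)$, and Eq.~\eqref{eq:gamma} shows that $Z(1-Z')$ has mean $\phi(I)$. $\square$

\medskip
The second bit does two jobs. In (b), the estimate vanishes when the answers agree, which they usually do at densities unsuited to the reference. In (c), the pair tests a whole range of reference sizes at once.

\section{Two-bit return policy}
On round $i=1,\ldots,n$, the policy sees a pixel set $\Omega_i$ and candidate masks $B_{i,1},\ldots,B_{i,K}$, one from each update rule. The reference $Y_i$ is fixed but hidden. The policy returns a possibly random mask $P_i\subseteq\Omega_i$ and then asks its questions about $Y_i$. Its regret against rule $k$ is
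\[
\Reg_k=\E\sum_{i=1}^n[D(B_{i,k},Y_i)-D(P_i,Y_i)].
\]

\subsection{Estimating every candidate on one image}
The policy maintains weights on the candidates. Sampling a level in proportion to its weight controls the average second moment, by Eq.~\eqref{eq:summable}. However, a level of very small weight produces very large estimates. Clipping them could hide the best candidate. We repay the clipping loss with a bonus from the band test. The bonus is large only for candidates of small weight, so its weighted cost is small.

\begin{lemma}[Simultaneous estimates]
Fix an anchor $A$, masks $B_1,\ldots,B_K$, a positive probability vector $w$ and $0<\gamma\leq1$. Write $\Delta_k=D(B_k,Y)-D(A,Y)$, $\delta_k=\delta(A,B_k)$ and $\bar\delta=\sum_kw_k\delta_k$. At most two questions, chosen together, yield $G_1,\ldots,G_K$ such that for every $Y$,
\begin{align}
G_k&\leq456/\gamma, & \E G_k&\geq\Delta_k-38\gamma\delta_k\quad\text{for all }k,\label{eq:each}\\
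\sum_kw_k\E G_k^2&\leq1.5\cdot10^6\,\bar\delta, & \sum_kw_k\E G_k&\leq\sum_kw_k\Delta_k+3192\gamma\bar\delta.\label{eq:average}
\end{align}
\label{lem:round}
\end{lemma}
\paragraph{Proof.} We define three experiments, with outputs $U_k$, $X_k$ and $V_k$. We use the fact that for $y>0$,
\begin{equation}
0\leq x-\min\{x,y\}\leq\min\{|x|,\,x^2/y\},\qquad|\min\{x,y\}|\leq|x|.
\label{eq:clip}
\end{equation}

\emph{Anchor experiment.} Run test (a) and put $U_k=\min\{H(B_k),1/\gamma\}$. Then
\[
\E H(B_k)-38\gamma\delta_k\leq\E U_k\leq\E H(B_k),\qquad \E U_k^2\leq38\delta_k.
\]
It remains to supply $D(B_k,Y)$ for the far candidates. Their total weight $\omega$ is at most $3\bar\delta$. Set $X_k=V_k=0$ for near candidates; if $\omega=0$, the other two experiments are empty. Otherwise, for each level $s$ containing a far candidate, let $\omega W_s$ be the weight of its far candidates. Thus $\sum_sW_s=1$. Put $\beta_s=\min\{1,\gamma/W_s\}$.

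\emph{Level experiment.} Draw $s$ with probability $W_s$ and run test (b). Put $X_k=\min\{H'(B_k)/W_s,1/\gamma\}$ for far candidates of that level, and $X_k=0$ for the rest. For any far $k$, with level $s$, we have $\E X_k=\E\min\{H'(B_k),W_s/\gamma\}$. Equation~\eqref{eq:clip} gives
\begin{equation}
D(B_k,Y)-76\beta_s\phi_s\leq\E X_k\leq D(B_k,Y),\qquad\E X_k^2\leq76\phi_s/W_s.
\label{eq:levelbias}
\end{equation}
By Eq.~\eqref{eq:summable}, $\sum_kw_k\E X_k^2\leq76\omega\sum_s\phi_s\leq532\omega$.

\emph{Band experiment.} Scan these levels in increasing order. Close a band as soon as its sum of $W_s\beta_s=\min\{W_s,\gamma\}$ reaches $\gamma$, and let any remaining levels form a last band. The bands are disjoint, each has sum below $2\gamma$, and their number $M$ is at most $1/\gamma+1\leq2/\gamma$. Draw one uniformly and run test (c). If the result is one, put $V_k=76M\beta_s$ for each far candidate whose level $s$ is in that band. All other $V_k$ are zero.

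A far candidate of level $s\in I$ has $\E V_k=76\beta_s\phi(I)\geq76\beta_s\phi_s$, which covers the deficit in Eq.~\eqref{eq:levelbias}. On the other hand, Eq.~\eqref{eq:summable} gives
\[
\sum_kw_k\E V_k=76\omega\sum_I\phi(I)\sum_{s\in I}W_s\beta_s\leq1064\gamma\omega.
\]
Since $0\leq V_k\leq152/\gamma$, it follows that $\sum_kw_k\E V_k^2\leq161728\,\omega$.

Finally, run one of the three experiments uniformly at random and let $G_k$ be three times its output. Then $G_k\leq456/\gamma$ and
\[
\E G_k=\E U_k+\E X_k+\E V_k,\qquad \E G_k^2=3(\E U_k^2+\E X_k^2+\E V_k^2).
\]
The claims follow from $\omega\leq3\bar\delta$ and $3(38+3\cdot532+3\cdot161728)<1.5\cdot10^6$. $\square$

\subsection{Discounting the envelope}
Exponential weights with step $\eta>0$ uses the update $w_{i+1,k}\propto w_{i,k}e^{\eta G_{i,k}}$. Whenever all $\eta G_{i,k}\leq1$, it satisfies the standard inequality \cite{cbl,auer}
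\begin{equation}
\sum_{i=1}^nG_{i,k}\leq\frac{\log(1/w_{1,k})}{\eta}+\sum_{i=1}^n\sum_lw_{i,l}\big(G_{i,l}+\eta G_{i,l}^2\big).
\label{eq:ew}
\end{equation}
This follows by expanding $\log w_{n+1,k}\leq0$ and using $\log y\leq y-1$ and $e^x\leq1+x+x^2$ for $x\leq1$.

\begin{theorem}[Regret bounded by a discounted envelope]
Let $\kappa=5\cdot10^6$, let $0<\eta\leq1/\kappa$, and let $w_1$ be a positive probability vector. There is a policy that returns one of the candidates, asks at most two presence questions per image, and satisfies for all $n$ and $k$
\begin{equation}
\Reg_k\leq\frac{\log(1/w_{1,k})}{\eta}+\kappa\eta\,\E\sum_{i=1}^n\delta(A_i,B_{i,k})
\leq\frac{\log(1/w_{1,k})}{\eta}+\kappa\eta\,\E\sum_{i=1}^nC(A_i,B_{i,k}).
\label{eq:oracle}
\end{equation}
Here the anchor $A_i$ is any mask supplied to the policy before it chooses the questions of round $i$. Images may have any size, and candidates and references may depend on all earlier rounds.
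\label{thm:main}
\end{theorem}
\paragraph{Proof.} On round $i$, return $B_{i,k}$ with probability $w_{i,k}$. Apply Lemma~\ref{lem:round} with anchor $A_i$, weights $w_i$ and $\gamma=456\eta$. Put $\theta=4.5\cdot10^6\eta\leq1$, and update the weights with the penalized gains $\widetilde G_k=G_k-\theta\delta_k$. These satisfy $\eta\widetilde G_k\leq1$.

Condition on everything determined before the questions, including $Y_i$ and $A_i$, and omit the round index. By Eq.~\eqref{eq:each},
\[
\E\widetilde G_k\geq\Delta_k-(38\gamma+\theta)\delta_k\geq\Delta_k-\kappa\eta\delta_k.
\]
Since $\widetilde G_k^2\leq2G_k^2+2\delta_k$, Eq.~\eqref{eq:average} gives
\[
\sum_lw_l\E\big(\widetilde G_l+\eta\widetilde G_l^2\big)\leq\sum_lw_l\Delta_l+\big(3192\gamma-\theta+(3\cdot10^6+2)\eta\big)\bar\delta\leq\sum_lw_l\Delta_l.
\]
Take expectations in Eq.~\eqref{eq:ew} and insert both bounds. The terms $D(A_i,Y_i)$ cancel. Finally, $\E\sum_lw_{i,l}D(B_{i,l},Y_i)=\E D(P_i,Y_i)$, because $Y_i$ is fixed before the returned index is drawn. The second inequality is Eq.~\eqref{eq:sandwich}. $\square$

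\medskip
A label-free gate charges the whole envelope against its budget on every image. In Eq.~\eqref{eq:oracle} the envelope is multiplied by $\kappa\eta$, which can tend to zero, and it vanishes for the anchor itself.

\begin{corollary}[One loss budget for the whole stream]
Suppose each image comes with a baseline mask $A_i$. Fix $0<\tau\leq1$ and $0<\Gamma\leq n$, and put $\ell=\log(2Kn/\tau)$. A two-bit policy satisfies
\[
\E\sum_{i=1}^{n'}D(P_i,Y_i)\geq\E\sum_{i=1}^{n'}D(A_i,Y_i)-\tau\qquad\text{for every }n',
\]
and has $\Reg_k=O(\sqrt{\Gamma\ell}+\ell)$ for every rule with $\E\sum_iC(A_i,B_{i,k})\leq\Gamma$. For $\Gamma=n$, it has $\Reg_k=O(\sqrt{n\ell})$ for every rule.
\label{cor:budget}
\end{corollary}
\paragraph{Proof.} Use the baseline both as the anchor and as an extra candidate with index $0$. Take $\eta=\kappa^{-1}\min\{1,\sqrt{\ell/\Gamma}\}$ and $w_{1,0}=e^{-\eta\tau}$, and divide the remaining weight equally. Equation~\eqref{eq:oracle} with $k=0$ is the first claim. For $k\geq1$ we have $w_{1,k}\geq\eta\tau/(2K)$ and $\eta\geq1/(2\kappa n)$. Hence $\log(1/w_{1,k})=O(\ell)$, and Eq.~\eqref{eq:oracle} gives the second claim. The last also uses $\Reg_k\leq n$. $\square$

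\medskip
Consequently, for fixed $K$ and $\tau$, if some rule improves mean Dice by a fixed positive amount, the fraction of its expected gain that the policy forgoes is $O(\sqrt{\ell/n})$.

\subsection{Comparison with full masks}
Let $R_q(n,K,N;L)$ be the minimax value of $\max_k\Reg_k$ over policies that ask $q$ presence questions per image and may return arbitrary masks. The worst case is over streams fixed in advance, with at most $N$ pixels per image, in which some rule has $\sum_i\delta(B_{i,k},Y_i)\leq L$. Define $R_{\mathrm{full}}$ in the same way when all of $Y_i$ is revealed after each round. The choice $L=n$ imposes no restriction.

\begin{theorem}[Two bits attain the full-mask rate]
For all $n,N\geq1$, $2\leq K\leq e^n$ and $0\leq L\leq n$,
\[
R_2(n,K,N;L)\asymp R_{\mathrm{full}}(n,K,N;L)\asymp\sqrt{L\log K}+\log K.
\]
\label{thm:two}
\end{theorem}
\paragraph{Proof.} A full mask answers every question, so $R_{\mathrm{full}}\leq R_2$. For the upper bound, apply Theorem~\ref{thm:main} with uniform initial weights and anchor $A_i=P_i$. The Jaccard distance $d_J(A,B)=\mu(A\triangle B)/\mu(A\cup B)$ is a metric \cite{kosub}, and $d_J/2\leq\delta\leq d_J$. Hence $\delta(P,B)\leq2\delta(P,Y)+2\delta(B,Y)$. For the best rule $k$, Eq.~\eqref{eq:oracle} becomes
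\[
\Reg_k\leq\frac{\log K}{\eta}+2\kappa\eta\,(2L+\Reg_k).
\]
Take $\eta=(4\kappa)^{-1}\min\{1,\sqrt{(\log K)/L}\}$, reading the minimum as one if $L=0$, and rearrange.

The lower bound is the classical coin-tossing argument \cite{cbl}. On a one-pixel image there are two masks, and a mismatch costs $1/(1+\varepsilon)\in[1/2,1]$. Let $d=\min\{n,\lfloor\log_2K\rfloor\}\geq(\log K)/2$ and $m=\max\{1,\lfloor L/d\rfloor\}$. Divide the first $dm\leq n$ rounds into $d$ blocks of length $m$, and draw their references by independent fair coins. Let the rules realize all $2^d$ patterns that are constant on blocks. On later rounds, make every candidate correct.

The best rule has loss zero if $m=1$, and at most $dm\leq L$ otherwise. Every policy expects $m/2$ mismatches per block. A sum of $m$ fair signs has expected absolute value at least $\sqrt{m/2}$ by Khintchine's inequality, so the best rule expects at least $\frac12\sqrt{m/2}$ fewer. The regret is therefore at least $\frac d4\sqrt{m/2}$. Since $m\geq\max\{1,L/(2d)\}$, this has the required order. $\square$

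\section{Information limits}
\subsection{What one presence bit achieves}
\begin{theorem}[One-bit minimax rate]
Let $n,N\geq1$, $2\leq K\leq e^n$ and $h=\min\{\log_2(2N),\,(n/\log K)^{1/3}\}$. Then
\[
R_1(n,K,N;n)=O\big(\sqrt{hn\log K}\big).
\]
If $K\geq h^3$, in particular if $K\geq\max\{n,3\}$, then $R_1(n,K,N;n)\asymp\sqrt{hn\log K}$. The lower bound holds even when all references and candidates belong to one known nested chain.
\label{thm:one}
\end{theorem}
\paragraph{Proof of the upper bound.} Put $\gamma=0$ if $h=\log_2(2N)$, and $\gamma=1/h$ otherwise. In both cases $\gamma\leq\sqrt{h(\log K)/n}$. Run exponential weights from the uniform vector, returning a candidate drawn from the current weights.

On each image, every occupied level of weight at least $\gamma$ forms its own group. Scan the other occupied levels in increasing order, closing a band when their accumulated weight reaches $\gamma$. The candidates in the scanned levels of a band, including a last unfinished band, form one group of weight below $2\gamma$. There are at most $2\log_2(2N)$ occupied levels, and all groups but one have weight at least $\gamma$. So the number $M$ of groups is at most $2h$.

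For a level $s$ forming its own group, use $H_s(f)$ with $f_\lambda=f_{B,\lambda}$. By Eq.~\eqref{eq:onebit}, it has mean $D(B,Y)$ and second moment at most $2\pi$. For a band $[s_-,s_+]$, draw a fair sign $\sigma$. Draw $\lambda$ exponentially with rate $s_-$ if $\sigma=1$ and rate $2s_+$ otherwise, and use $16\sigma Z$. Its mean is
\[
8\left(\frac{t}{s_-+t}-\frac{t}{2s_++t}\right)\geq\frac{8st}{(s+t)(2s+t)}\geq\frac{4bt}{(b+t)^2}\geq D(B,Y)
\]
for every $B$ of level $s$ in the band. The intervals $[s_-,2s_+)$ are disjoint, so these means sum to at most $8$ over the bands.

Test one uniformly chosen group. Give its members $M$ times their statistic, clipped above at $1/\eta$, and give the others zero. By Eq.~\eqref{eq:clip}, these gains satisfy
\[
\E G_k^2\leq256M,\quad \E G_k\geq D(B_k,Y)-256M\eta,\quad\sum_kw_k\E G_k\leq\sum_kw_kD(B_k,Y)+16\gamma.
\]
Equation~\eqref{eq:ew} gives $\Reg_k\leq(\log K)/\eta+1024h\eta n+16\gamma n$. Take $\eta=\sqrt{(\log K)/(hn)}$. $\square$

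\paragraph{Proof of the lower bound.} When $h$ is bounded by an absolute constant, the lower bound in Theorem~\ref{thm:two} suffices. We may therefore assume that $h$, and hence $K$, is large. Below, $o(1)$ denotes a quantity bounded by a function of $K$ alone that tends to zero. Put $J=\lfloor h/20\rfloor$.

\emph{A chain of equally good masks.} Choose $T_1\subset\cdots\subset T_{4J}$ with $|T_l|=32^{l-1}\leq N$, and write $t_l=\mu(T_l)$. The matrix $\mathbf D=(D(T_l,T_r))$ has unit diagonal and off-diagonal entries at most $3\cdot32^{-|l-r|}$. Its off-diagonal row sums are below $1/5$, so the Neumann series puts every entry of $\mathbf D^{-1}\one$ in $[3/4,5/4]$. Normalize this vector to a distribution $p$ on the chain. Then $p_l\geq1/(7J)$, and every $T_l$ has the same expected Dice $v$ when $Y\sim p$.

No other mask does better. A mask of mass $y$ has expected Dice at most
\[
F(y)=\sum_lp_l\frac{2\min\{y,t_l\}}{y+t_l}.
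\]
This function increases below $t_1$, decreases above $t_{4J}$, and equals $v$ at each $t_l$. On $(t_r,t_{r+1})$,
\[
(y+t_r)^2F'(y)=\sum_{l>r}2p_lt_l\left(\frac{y+t_r}{y+t_l}\right)^2-\sum_{l\leq r}2p_lt_l\left(\frac{y+t_r}{y+t_l}\right)^2
\]
is nondecreasing. Thus $F'$ can change sign there only from negative to positive, and $F\leq v$ everywhere.

\emph{Hiding one good rule.} For $j=1,\ldots,J$, define the pair $T_j^-=T_{J+2j-1}$ and $T_j^+=T_{J+2j}$. Form $J$ groups of $K'=\lfloor K/J\rfloor\geq K^{2/3}/2$ rules; leftover rules always propose $T_1$. On round $i$, rule $k$ in group $j$ proposes $T_j^{\sigma_{ik}}$, where the $\sigma_{ik}$ are independent fair signs. Put
\[
\nu=\frac1{25}\sqrt{\frac{J\log K}{n}}\leq\frac1{25J}.
\]
Under $\Prob_0$, references are independent draws from $p$, independent of the signs. Under $\Prob_k$, probability $\nu$ is moved on each round from $T_j^{-\sigma_{ik}}$ to $T_j^{\sigma_{ik}}$. Rule $k$ then has expected Dice at least $v+\frac{29}{32}\nu$ per round. The policy's expected average is at most $v+\nu\E_k\chi_k$, where
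\[
\chi_k=\frac1n\sum_i\sigma_{ik}u_{ij},\qquad u_{ij}=D(P_i,T_j^+)-D(P_i,T_j^-)\in[-1,1].
\]
It suffices to find $k$ with $\E_k\chi_k\leq2/5$. The expected regret is then at least $n\nu/2$, which has the required order, and some realization of the stream attains it.

\emph{Each question concerns one group.} On a chain, the answer for a region $S$ is one exactly when the reference index is at least the first $l$ with $S\cap T_l\neq\varnothing$. Say that $S$ \emph{separates} pair $j$ if this $l$ equals $J+2j$. A question separates at most one pair. Fix $j$ and a rule $k$ in its group. An answer has the same conditional law under $\Prob_k$ and $\Prob_0$ unless the question separates pair $j$. In that case its mean is a number $z_j\in[1/7,6/7]$ under $\Prob_0$, and $z_j+\nu\sigma_{ik}$ under $\Prob_k$.

Let $m=\lceil10n/J\rceil\leq11n/J$, and let $E_j$ be the event that at least $m$ questions separate pair $j$. Counting questions gives
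\begin{equation}
\frac1J\sum_j\Prob_0(E_j)\leq\frac{n}{mJ}\leq\frac1{10}.
\label{eq:count}
\end{equation}
Write $Z_i$ for the answer on round $i$. Put $\zeta_i=\nu(Z_i-z_j)/(z_j(1-z_j))$ if question $i$ is among the first $m$ that separate pair $j$, and $\zeta_i=0$ otherwise. Under $\Prob_0$, given everything the policy has seen and chosen before this answer, $\zeta_i$ is centered with variance at most $9\nu^2$. Hence
\[
\Lambda_{i,k}=\prod_{r\leq i}(1+\sigma_{rk}\zeta_r)
\]
is a positive martingale. Dividing $\Lambda_{i,k}^2$ by one factor $1+9\nu^2$ for each counted question gives a supermartingale. Therefore
\[
\E_0\Lambda_{i,k}^2\leq e^{9m\nu^2}\leq K^{1/6}.
\]
Let $\Q_k$ be the law of the policy's transcript with density $\Lambda_{n,k}$ relative to $\Prob_0$. It agrees with $\Prob_k$ outside $E_j$, so both laws give $E_j$ the same mass, and
\begin{equation}
\E_k\chi_k\leq\E_{\Q_k}\chi_k+2\Q_k(E_j).
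\label{eq:stopped}
\end{equation}

\emph{Averaging within a group.} Let $\bar\Lambda$ be the average of $\Lambda_{n,k}$ over group $j$, and let $\Psi_i$ be the average of $\Lambda_{i-1,k}\sigma_{ik}$. The signs of round $i$ are independent of each other and of the past, so
\[
\E_0\Psi_i^2\leq K^{1/6}/K'\leq2K^{-1/2}.
\]
The mask $P_i$ is returned before answer $i$. Thus the group average of $\E_{\Q_k}\chi_k$ equals $\frac1n\sum_i\E_0[\Psi_iu_{ij}]$, which is at most $\sqrt2K^{-1/4}$. Also, $\bar\Lambda-1=\sum_i\Psi_i\zeta_i$ is a sum of martingale differences, so
\[
\E_0(\bar\Lambda-1)^2\leq18n\nu^2K^{-1/2}\leq JK^{-1/2}\log K\leq K^{-1/6}\log K.
\]
The group average of $\Q_k(E_j)$ is therefore $\E_0[\bar\Lambda\one_{E_j}]\leq\Prob_0(E_j)+o(1)$. Average Eq.~\eqref{eq:stopped} over $k$ and then over $j$. By Eq.~\eqref{eq:count}, the result is at most $1/5+o(1)\leq2/5$. $\square$

\subsection{No labels and pixel labels}
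\begin{proposition}[Limits of weaker feedback]
\leavevmode
\begin{enumerate}
\item[(a)] Fix a stream of images, baselines and candidates. If a policy receives no feedback and its expected total Dice loss against the baseline is at most $\tau$ for all references, then its expected total gain is at most $4\tau$ for all references.
\item[(b)] Suppose that after each round a policy receives the whole-image presence bit and the labels of $q\geq1$ adaptively chosen pixels. On some stream with $K=2$ and $N=10^5nq+2$, its regret is at least $n/10$.
\end{enumerate}
\end{proposition}
\paragraph{Proof.} (a) The law of the returned masks does not depend on the references. Taking $Y_i=A_i$ gives $\E\sum_i\delta(A_i,P_i)\leq\tau$. For any references, the expected gain is at most $\E\sum_iC(P_i,A_i)\leq4\tau$ by Eq.~\eqref{eq:sandwich}.

(b) Let $\Omega=\{x,y\}\cup O$ with $|O|=10^5nq$, and let the candidates be $\{x\}$ and $\{y\}$. Draw a hidden $e\in\{x,y\}$ uniformly. On each round, independently draw a uniform $e_i\in\{x,y\}$ and a uniform $200$-pixel set $O_i\subseteq O$. Put $Y_i=\{e_i\}$ if $e_i=e$, and $Y_i=\{e_i\}\cup O_i$ otherwise. The candidate $\{e\}$ has expected Dice at least $1/2$, and the whole-image bit is always one.

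Run a copy of the policy with the same internal randomness, answering as if $Y_i=\{e_i\}$. The two runs agree unless the copy asks about a pixel of $O_i$ on some round $i$, which has probability at most $200nq/|O|=0.002$. The copy's mask $P_i$ is independent of $(e,e_i,O_i)$.

For any fixed $P$, the sum $D(P,\{x\})+D(P,\{y\})$ is at most $3/2$, $4/3$ or $1$, according as $P$ contains two, one or none of these pixels. Moreover,
\[
\E D(P,\{e_i\}\cup O_i)\leq\frac{3+0.004|P|}{|P|+201}\leq0.015.
\]
The policy's expected Dice per round is thus at most $3/8+0.015/2+0.002<0.4$. $\square$

\section{Discussion and limitations}
Theorem~\ref{thm:two} compares worst cases. For a particular family of update rules, one full mask may eliminate many rules at once and be much more informative than two bits. The separation between one and two bits is also a statement about rates. The $n^{2/3}$ regime requires $\log N$ to be at least of order $(n/\log K)^{1/3}$; on smaller images the one-bit penalty has order $\sqrt{\log(2N)}$. The matching one-bit lower bound is proved only for $K\geq h^3$.

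The budget in Corollary~\ref{cor:budget} is cumulative and holds in expectation. Individual images can still be harmed, whereas the label-free gate of \cite{verma} bounds the loss on each one. Proposition~\ref{prop:pair} gives a per-case guarantee with high probability, but it needs repeated questions before the mask is returned.

The questions concern scattered pixel sets, and we have not measured how quickly or reliably people answer them. Correct answers matter to the two-bit proof, since noise would make the two answers disagree at every scale. The constant $\kappa$ is far too large for Theorem~\ref{thm:main} to be numerically informative on ordinary cohorts, and the step size requires bounds on $L$, or on $\Gamma$ and $n$. We report no experiments. Noisy answers, questions restricted to boxes, and boundary metrics are not covered.

\section{Conclusion}
Dice can be written exactly in terms of presence questions about random dots. Two correct answers per image suffice to select among arbitrary segmentation updates at the minimax rate of full annotation, at every resolution, and one answer does not. At a logarithmic cost in regret, the same two answers keep the expected total loss against the baseline within one fixed budget. Under this feedback, the degradation envelope bounds the cost of learning whether an update helps and no longer caps the gain.

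\end{document}
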